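# On the Sampling Sequences of Regular Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolation technique of Legay and Wolper computes the closure of a reflexive transducer $T$ by looking for powers $T^{s_0},T^{s_1},\dots$ whose automata differ by the repeated insertion of one increment. The exponents are chosen heuristically, in the form $ak$ or $a^k$. We ask which exponents can occur when the increment repeats forever and the iteration of $T$ does not stabilize. For every length-preserving transducer on finite words, we show that either the differences $s_{k+1}-s_k$ are ultimately periodic, or the growth is exponential and the ratios $s_{k+1}/s_k$ converge along residue classes. The growth rate is then determined by $T$ up to a rational power. We obtain the complete list of sequences for transducers in which each word has at most one proper successor, and for those in which lying on a shortest path is a regular relation. For these classes, the exponential sequences are, up to finitely many terms, the increasing interleavings of solutions of a recurrence with characteristic polynomial $(X-1)M(X)$, where $M$ is the minimal polynomial of a Pisot number.

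## 1. Introduction

In Regular Model Checking, the states of a system are words and its transition relation is a finite-state transducer $T$ [BJNT00]. The central task is to compute the closure $T^*$. Boigelot, Legay and Wolper [BLW03, LW08] proposed to compute a few powers $T^{s_0},T^{s_1},\dots$, to detect a set of states that is added from each power to the next, and to fold this *increment* into a loop. Success depends on the *sampling sequence* $s_k$. Legay and Wolper report that $s_k=ak$ suits queues, stacks and parametric systems, and that $s_k=a^k$ suits arithmetic [LW08, Section 6]. Their tool leaves the choice to the user.

This paper asks what other choices could ever be needed. We call a sampling sequence *exact* when the powers $T^{s_k}$ are distinct and the increment really does repeat for all $k$, which is the assumption on which extrapolation is based. Transducers can simulate linear bounded automata, so one might expect systems that must be sampled at $k^2$, at $2^{\sqrt k}$, or at the running times of an arbitrary machine.

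There are no such systems. On finite words, every exact sampling either has ultimately periodic differences, or grows exponentially with asymptotically periodic ratios (Theorem 4.4). Two exact samplings of one transducer are of the same kind, and in the exponential case their growth rates are rational powers of each other (Corollary 4.5).

We then determine the sequences exactly for two classes of transducers. The first consists of those in which a word has at most one proper successor. The second consists of those whose shortest-path intervals are regular. In both classes the exponential samplings are governed by Pisot numbers, and every sequence that we do not exclude is realized, up to finitely many terms (Theorem 6.5). Thus $2^k+1$ and the Fibonacci numbers occur in these classes, while $2^k+k$ and $2^k+3^k$ do not. The two heuristics therefore have the right orders of growth but are incomplete: some transducers have an exact sampling, and none of the form $ak$ or $a^k$.

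The proofs play two descriptions of the distance between words against each other. It is the length of a shortest path, and so obeys the triangle inequality. Its place among the $s_k$ is also a sum of weights along a run of an automaton, and so can be pumped.

**Structure of the paper.** Section 2 collects the tools. Section 3 defines exact samplings, and Section 4 proves the results that hold for all finite-word transducers. Sections 5 and 6 establish the classification. Section 7 discusses earlier work, and Section 8 states what remains open.

## 2. Background on Automata Theory

### 2.1 Relations and Transducers

Words are finite, except in Remark 4.2. A tuple of words of equal length over $\Sigma$ is read as one word over a power of $\Sigma$, and a relation is *regular* if the resulting language is. Words of different lengths are first padded. We use freely that regular relations are closed under first-order definitions.

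We identify a transducer $T$ with its relation, which is always regular, length-preserving and reflexive. The *distance* $d(u,v)$ is the least $N$ with $(u,v)\in T^N$, or $\infty$ if there is none. By reflexivity, $T^N=\{(u,v):d(u,v)\le N\}$.

### 2.2 Weighted Automata

A *weighted automaton* is a finite automaton with a natural number on each transition. The weight of a path is the sum of these numbers. These are the one-dimensional counter-word automata of [LW08]. An automaton is *unambiguous* if each word has at most one accepting run. A function is *additive* if some unambiguous weighted automaton assigns it as the weight of the accepting run, with value $\infty$ on rejected words.

**Lemma 2.1.** *For every unambiguous automaton over $\Sigma^2$ there is an $L$ with the following property. In each $y\in\Sigma^L$ one can mark a nonempty factor such that, for every accepted pair $(xyz,x'yz')$ with $|x|=|x'|$, the run on the marked factor is a cycle.*

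*Proof.* By Ramsey's theorem, a long enough $y$ has consecutive nonempty factors $y_1,y_2,y_3$ such that the three words $(y_i,y_i)$ induce the same idempotent relation $e$ on states. Mark $y_2$. Let $q_0,\dots,q_3$ be the states of an accepting run at the boundaries of these factors. Since $(q_0,q_3)\in e^m=e$ for all $m\ge1$, some state $q$ satisfies $(q_0,q),(q,q),(q,q_3)\in e$. Unambiguity gives $q_1=q_2=q$. ∎

**Lemma 2.2.** *Let $f$ be additive and $\rho$ rational. Suppose that every factor of length $n$ of an accepting run has weight at most $\rho n+C$. Then $\{w:f(w)\le\rho|w|+\kappa\}$ is regular for every $\kappa$.*

*Proof.* Simulate the automaton and store the weight read so far minus $\rho$ times the length read so far. This is a multiple of a fixed rational, and it is at most $C$. Once it falls below $\kappa-C$ it can be forgotten, since it will never again exceed $\kappa$. ∎

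### 2.3 Known Results

A real sequence is *asymptotically periodic* if, for some $p$, it converges along each residue class modulo $p$. A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$. This includes the integers $2,3,\dots$ We use the following facts.

* **(F1)** The weight vectors of the accepting runs of a finite automaton with weights in $\mathbb N^m$ form a Presburger-definable set [Par66, GS66]. Definable subsets of $\mathbb N$ are ultimately periodic. A definable function $\mathbb N\to\mathbb N$ is ultimately affine on each residue class modulo some integer. If it is nondecreasing, it is thus $ak+O(1)$ with $a$ rational.
* **(F2)** Let $c_n$ be the number of words of length $an+b$ in a regular language. Then $c_n$ satisfies a linear recurrence with a monic integer characteristic polynomial. If $c_n=O(\Lambda^n)$, then $c_n/\Lambda^n$ is asymptotically periodic [BR11, Chapter 8].
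* **(F3)** Let the integer sequence $V_j$ ultimately satisfy the recurrence given by the minimal polynomial of a Pisot number. Over any finite set of integers, the words $a_0\cdots a_{n-1}$ with $\sum a_jV_j=0$ form a regular language. See [Fro92, BH97] and, for this form, [CCDO24, Theorem 2].

We also need a finite form of Brown's lemma [Bro71]. Real intervals are closed.

**Lemma 2.3.** *Let $0<\ell_0\le\dots\le\ell_N$, and let $X\subseteq\mathbb R$ be colored with $N$ colors. Suppose that $X$ meets every subinterval of length $\ell_0$ of some interval of length $\ell_N$. Then, for some $i<N$, there are a subinterval of length $\ell_{i+1}$ and a color that occurs in each of its subintervals of length $\ell_i$.*

*Proof.* Otherwise we can pass to nested intervals of lengths $\ell_{N-1},\dots,\ell_0$, eliminating one color at each step. The last interval misses $X$. ∎

## 3. Exact Sampling Sequences

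The automata of an extrapolated sequence [LW08, Section 8] consist of a fixed head, a chain of copies of an increment, and a fixed tail. The next definition keeps this shape and drops the requirement of minimality.

**Definition 3.1.** A *pattern* consists of a complete deterministic weighted automaton $B$, a complete deterministic automaton $E$, and a state $\mathit{out}(q,e)$ of $E$ for each state $q$ of $B$ and each $e$ between $1$ and the largest weight.

For $k\ge0$, the automaton $A_k$ has the states of $E$ and the states $(q,i)$ with $0\le i\le k$. It starts in $(q_0,0)$, where $q_0$ is initial in $B$, and $(q,i)$ is accepting when $q$ is. A letter that takes $q$ to $q'$ with weight $w$ takes $(q,i)$ to $(q',i+w)$ if $i+w\le k$, and to $\mathit{out}(q',i+w-k)$ otherwise.

To obtain an extrapolated sequence, let $B$ consist of the head, one increment and the tail-end. Give each transition the number of increments by which it advances, with weight $0$ for transitions into the tail-end. Let $E$ consist of the increments and the tail-end of the origin of the sequence. Then $A_k$ accepts the language of the origin with $k$ increments inserted.

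**Definition 3.2.** A sequence of positive integers $s_0<s_1<\cdots$ is an *exact sampling* of $T$ if the relations $T^{s_k}$ are distinct and some pattern satisfies $L(A_k)=T^{s_k}$ for all $k$.

Distinctness says that the iteration of $T$ does not stabilize, so that there are shortest paths of every length. The *rank* of a pair is
$$r(u,v)=\#\{k:s_k<d(u,v)\}.$$
Thus $r(u,v)\le k$ if and only if $d(u,v)\le s_k$.

**Lemma 3.3.** *The rank of an exact sampling is additive.*

*Proof.* The rank of a word $w$ of length $n$ over $\Sigma^2$ is the number of $k$ for which $A_k$ rejects $w$. Let $q_i$ and $c_i$ be the state and the total weight of $B$ after $i$ letters. For $k\ge c_n$, the automaton $A_k$ agrees with $B$ on $w$. Hence the rank is finite exactly when $B$ accepts.

Each $k<c_n$ is uniquely of the form $c_i-e$ with $1\le e\le c_i-c_{i-1}$. Then $A_k$ rejects exactly when $E$ rejects the last $n-i$ letters from $\mathit{out}(q_i,e)$. So run $B$, and guess at each position the set of states of $E$ from which the remaining suffix is accepted. Exactly one sequence of guesses is consistent. Give the $i$th transition as weight the number of values $e$ that lead to rejection. ∎

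**Lemma 3.4.** *Let $s$ and $s'$ be exact samplings of $T$, possibly equal. For fixed $m,e\in\mathbb N$, the set*
$$\{(k_1,\dots,k_m,l):\ s'_l<s_{k_1}+\dots+s_{k_m}+e\}$$
*is Presburger-definable.*

*Proof.* Let $r,r'$ be the two ranks. The inequality holds if and only if there are words $z_0,\dots,z_m,v$ with
$$r(z_{i-1},z_i)\le k_i\ \ (1\le i\le m),\qquad (z_m,v)\in T^e,\qquad l<r'(z_0,v)<\infty .$$
One direction is the triangle inequality. For the other, cut a shortest path of length $s'_l+1$ into $m+1$ possibly empty pieces. Now apply (F1) to the product of the automata for these conditions. ∎

**Remark 3.5.** The lemma has no analogue for sequences of reachable sets $T^{s_k}(A)$. Let $T$ enumerate $a^*b^*$ in radix order on words padded with blanks, and let $A$ contain the blank words. After $k(k+3)/2$ steps, the words reached are those with at most $k$ nonblank letters. These sets come from a pattern, so quadratic sampling does occur for reachable sets.

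## 4. Linear and Exponential Samplings

Fix an exact sampling $s$. Call it *linear* if $s_{k+1}-s_k$ is ultimately periodic. Call it *exponential* if there is an $h_0$ such that
$$s_{k+h_0}\ge2s_k\quad\text{for all }k.\tag{1}$$

### 4.1 Excluding Intermediate Growth

**Proposition 4.1.** *Every exact sampling is linear or exponential.*

*Proof.* Let $f(k)$ be the least $j$ with $s_{k+1}<s_k+s_j$. This function is definable by Lemma 3.4. If it is bounded, so are the differences of $s$. Each set $\{k:s_{k+1}<s_k+e\}$ is ultimately periodic, so $s$ is then linear.

Otherwise, (F1) gives an integer $b$ and an infinite arithmetic progression on which $f(k)>k/b$. For the members $k$ of this progression in $[bj,2bj)$, we have $s_{k+1}-s_k\ge s_j$. Summing gives $s_{2bj}/s_j\to\infty$.

Let $g(k)$ be the largest $l$ with $s_l<2s_k$. It is definable and nondecreasing, so $g(k)=ak+O(1)$ with $a\ge1$. If $a>1$, some iterate $g^m$ satisfies $g^m(j)\ge2bj$ for all large $j$. Then $s_{2bj}<2^ms_j$, a contradiction. Hence $g(k)-k$ is bounded, which is (1). ∎

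**Remark 4.2.** Lemma 3.4, and hence Proposition 4.1, also hold on infinite words, when the $A_k$ are deterministic weak Büchi automata. For each pair in the proof of the lemma, a Büchi automaton makes one of two guesses. It may guess the transition at which the run leaves $B$, together with the excess $e$, and the index is then the weight so far minus $e$. Or it may guess a position after which $B$ meets only zero weights, and the index is then any number at least the weight so far. It then checks the required acceptance or rejection. All counting takes place in a finite prefix, so (F1) applies to the prefixes that have an accepting continuation.

### 4.2 Convergence of the Ratios

Assume (1). Let $R$ be an unambiguous automaton for the rank, without useless states, and let $\rho$ be the largest mean weight of its cycles. This is a positive rational, and paths of length $n$ weigh at most $\rho n+O(1)$. Repeating a cycle of mean $\rho$ gives pairs
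$$(u_n,v_n)=\alpha\beta^n\gamma\quad\text{with}\quad r(u_n,v_n)=\rho|u_n|+\kappa\tag{2}$$
for a constant $\kappa$. So for each $K$ there is a shortest path of length $s_K$ through words of length $K/\rho+O(1)$. Its words are distinct, which gives $s_K\le2^{O(K)}$.

**Lemma 4.3.** *There is a $p\ge1$ such that, for arbitrarily large $H$, there are arbitrarily large $j$ with*
$$\frac{s_{l+mp}}{s_{k+mp}}\le\frac{s_l}{s_k-s_j}+1\qquad(j<k<l\le j+H-2h_0,\quad m\ge-1).\tag{3}$$

*Proof.* Take $L$ from Lemma 2.1, put $N=|\Sigma|^L$, and fix a large $H$. Since $s_K\le2^{O(K)}$, there is a $b$ with $s_K\le b\,s_{K-NH}$ for infinitely many $K$. For such a $K$, take a shortest path $z_0,\dots,z_{s_K}$ through words of length $n=K/\rho+O(1)$. Let $X$ be the set of multiples of $s_{K-NH}$ in $[0,s_K]$. It has at most $b+1$ elements.

For $t<t'$ in $X$, the run on $(z_t,z_{t'})$ weighs at least $K-NH=\rho n-O(H)$. A cycle of mean less than $\rho$ falls short of $\rho$ times its length by at least a fixed positive amount. The run therefore contains only $O(H)$ disjoint such cycles, since deleting them leaves a path that obeys the upper bound on weights. For large $K$, there is thus a block of $L$ consecutive positions in which every cycle of every one of these runs has mean $\rho$.

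Color $t\in X$ with the content of $z_t$ in this block, and apply Lemma 2.3 with $\ell_i=s_{K-(N-i)H}$. We obtain $j\ge K-NH$ and points $t_0<\dots<t_M$ of one color $y$, with gaps at most $s_j$ and
$$t_M-t_0\ge s_{j+H}-2s_j>s_{j+H-2h_0}.$$
Let $y'$ be the marked factor of $y$, and put $p=\rho|y'|$. Replacing $y'$ by $m+1$ copies of itself in all the words $z_{t_i}$ adds exactly $mp$ to the rank of each pair $(z_{t_i},z_{t_{i'}})$ with $i<i'$.

Start at $t_0$, and repeatedly hop to the last point at most $s_k$ ahead, until $t_0+s_l$ is passed. Every hop except the last is longer than $s_k-s_j$, so there are at most $s_l/(s_k-s_j)+1$ hops. After the replacement, each hop has distance at most $s_{k+mp}$. The distance from the first word to the last exceeds $s_{l+mp}$. The triangle inequality gives (3).

Since $p\le\rho L$, one value of $p$ serves for infinitely many $H$ and, for each of them, for infinitely many $K$. ∎

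**Theorem 4.4.** *Let $s$ be an exact sampling of a finite-word transducer. Either $s_{k+1}-s_k$ is ultimately periodic, or $s_{k+1}/s_k$ is asymptotically periodic and $\theta=\lim s_k^{1/k}$ is a real number greater than $1$.*

*Proof.* By Proposition 4.1 we may assume (1). One instance of (3) with $l\ge k+p$, used for all $m$, shows that the ratios $s_{k+1}/s_k$ are bounded. Put
$$x_k=\log(s_{k+1}/s_k),\qquad y_k=\log(s_{k+p}/s_k).$$

For fixed $h$, the sequence $N_h(k)=\lfloor s_{k+h}/s_k\rfloor$ is bounded, hence ultimately periodic by Lemma 3.4. By (1), $\log N_h(k)-\log N_{h-1}(k+1)$ tends to $x_k$ uniformly in $k$ as $h\to\infty$. So $x$ and $y$ are uniform limits of ultimately periodic sequences. Such a limit converges if, for each $\varepsilon>0$, it varies by at most $\varepsilon$ on arbitrarily long and arbitrarily remote intervals. Indeed, such an interval covers a full period of a given approximation.

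Given $\varepsilon$, choose $h\ge2h_0$ so that the right side of (3) is at most $e^\varepsilon s_l/s_k$ whenever $k-j\ge h$ and $l-k\ge h$. The cases $m=1$ and $m=-1$ of (3) then give
$$y_l\le y_k+\varepsilon,\qquad y_{k-p}\le y_{l-p}+\varepsilon .$$
With $l=j+H-h-p$, it follows that $|y_k-y_l|\le\varepsilon$ for $j+h\le k\le l-h$. By the criterion, $y$ converges. Hence $x_{k+p}-x_k=y_{k+1}-y_k$ tends to $0$, and the criterion applies to $x$ on each residue class modulo $p$. The limit $\theta$ therefore exists, and it exceeds $1$ by (1). ∎

**Corollary 4.5.** *Two exact samplings of a finite-word transducer are both linear or both exponential. In the second case, their growth rates are rational powers of each other.*

*Proof.* For large $k$, let $l(k)$ be the largest $l$ with $s'_l<s_k$. It is definable, nondecreasing and unbounded, so $l(k)=ak+O(1)$ with $a$ a positive rational. Both claims follow from $s'_{l(k)}<s_k\le s'_{l(k)+1}$. ∎

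## 5. Rulers

To pass from growth rates to exact values, we need to count the steps of a path with an automaton. Throughout this section, $s$ satisfies (1).

### 5.1 Extracting a Ruler

**Definition 5.1.** A transducer is *functional* if each word has at most one successor other than itself. It has *regular intervals* if the ternary relation $z\in\mathrm{Int}(u,v)$ is regular, where
$$\mathrm{Int}(u,v)=\{z: d(u,z)+d(z,v)=d(u,v)<\infty\}.$$

For instance, suppose that $T$ has an exact sampling and that any two paths without idle steps between the same words have the same length. Then $T$ has regular intervals, because $T^*$ is regular by Lemma 3.3.

**Definition 5.2.** A *ruler* for $s$ is a family of linearly ordered sets $Z_n\subseteq\Sigma^n$, of unbounded sizes, together with an unambiguous weighted automaton $R$. The automaton accepts exactly the pairs $z\le z'$, with weight
$$r(z,z')=\#\{k:s_k<z'-z\}.$$
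Here $z'-z$ is the number of steps from $z$ to $z'$ in the order. We write $z+t$ for the word $t$ steps after $z$.

**Lemma 5.3.** *An exponential exact sampling of a transducer that is functional or has regular intervals admits a ruler.*

*Proof.* Let $(u,v)$ range over the sufficiently long pairs in (2). There is at most one of each length and they form a regular set, so they can serve as parameters in definitions. Put $S=s_{r(u,v)-h_0-1}$, so that $d(u,v)>2S$. By Lemma 2.2, the relation $d(z,z')\le S$ on words of length $|u|$ is regular, uniformly in $u$.

If $T$ is functional, the words $z$ with $d(u,z)\le S$ are the first $S+1$ words on the path from $u$ to $v$. Their order is given by $d(z,z')\le S$, and the rank restricts to them.

Suppose now that $T$ has regular intervals. Let $m$ be the lexicographically least word of $\mathrm{Int}(u,v)$ that is within distance $S$ of $u$ and has a successor that is not. Then $d(u,m)=S<d(m,v)$. For $z\in\mathrm{Int}(u,m)$ and $w\in\mathrm{Int}(m,v)$, we have $d(z,w)=d(z,m)+d(m,w)$. Hence
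$$d(z,w)\le S\iff d(m,w)\le d(u,z).$$
As $d(m,w)$ takes all values from $0$ to $S$, quantifying over $w$ defines the preorder $d(u,z)\le d(u,z')$ on $\mathrm{Int}(u,m)$. Let the ruler consist of the lexicographically least word in each class.

For $z\le z'$, let $z''$ be the lexicographically least word of $\mathrm{Int}(z,m)$ in the class of $z'$. Then $d(z,z'')=z'-z$. The automaton of the ruler guesses the unique $z''$ and computes the rank of $(z,z'')$. ∎

### 5.2 Anchoring a Ruler

In a positional notation, the digits that measure small distances sit at one end of the word. In a ruler they may be scattered, and their places may vary from word to word. We show that some part of every ruler behaves like a positional notation.

A *segment* is an interval $I=[a,b]$ of some $Z_n$, and $r(I)=r(a,b)$. A *zone* is an interval of positions. We write $\mu_I(W)$ for the weight of the run on $(a,b)$ over the zone $W$. We write $\mu_I({\le}c)$ and $\mu_I({>}c)$ for the weights on the two sides of the cut after position $c$.

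A zone is *pumpable* for words $z_1\le\dots\le z_m$ if the runs on all pairs $(z_i,z_j)$ with $i\le j$ are cycles on it. Deleting or repeating such a zone in all the words preserves these inequalities. By the pigeonhole principle, a zone on which a given pair is heavy enough, in terms of $m$ only, contains a pumpable zone on which that pair has positive weight.

**Lemma 5.4.** *There is a $C$ such that $\mu_I(W)\le\mu_J(W)+C$ for all segments $I\subseteq J$ and all zones $W$.*

*Proof.* On a zone that is pumpable for the four endpoints, $I$ is no heavier than $J$. Otherwise repeating the zone would give a segment of larger rank than one that contains it. Delete pumpable zones from $W$, one at a time, until its length is bounded. ∎

**Lemma 5.5.** *Put $D=3C+h_0+1$. Let $I_1\subseteq\dots\subseteq I_N$ be segments and $c$ a cut such that $\mu_{I_i}({\le}c)$ and $\mu_{I_i}({>}c)$ both increase by at least $D$ at each step. Then $N$ is at most twice the number of states of $R$.*

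*Proof.* Split each $I_i$ at a fixed $z\in I_1$, and let $I_i'$ be the longer part. By (1), $r(I'_i)\ge r(I_i)-h_0$. With Lemma 5.4, this shows that on each side of the cut the weight of $I_i'$ is at most $C$ above and at most $C+h_0$ below that of $I_i$. So for $i<j$, the segment $I'_j$ is heavier than $I'_i$ by more than $C$ on both sides.

If $N$ exceeds the bound, two of the $I'_i$ lie on the same side of $z$ and their runs are in the same state at the cut. Exchange their suffixes after the cut. We get two segments that have $z$ as an endpoint and lie on the same side of it, so one contains the other. But each is heavier than the other by more than $C$ on one side of the cut. This contradicts Lemma 5.4. ∎

**Proposition 5.6.** *If $s$ has a ruler, it has one in which, for some rational $\nu>0$,*
$$\mu_I({\le}c)=\min(\nu c,\ r(I))+O(1)\tag{4}$$
*uniformly for all segments $I$ and all cuts $c$.*

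*Proof.* Put $D'=D+3C$. A *tower* of height $m$ consists of segments $J_0\supseteq\dots\supseteq J_m$ and zones $W,W_0,\dots,W_{m-1}$ such that:

* $W$ is pumpable for all the endpoints, and $\mu_{J_m}(W)>0$;
* $\mu_{J_i}(W_i)\ge\mu_{J_{i+1}}(W_i)+D'$ for each $i<m$;
* $W_i$ lies to the left of $W$ for even $i$, and to the right of $W$ for odd $i$.

Towers of height $0$ exist, since ranks are unbounded. By Lemma 5.4, $J_{2i}$ is heavier than $J_{2i+2}$ by at least $D$ on both sides of the cut at the left end of $W$. Lemma 5.5 therefore bounds the height. Take a tower of maximal height $m$. We treat even $m$. For odd $m$, the same argument gives the mirror image of (4), and we reverse all words.

Repeat $W$ a total of $n\ge1$ times in all the endpoints, and let $J^{(n)}$ be the segment obtained from $J_m$. With $\nu=\mu_{J_m}(W)/|W|$, we have $\mu_{J^{(n)}}({\le}c)=\nu c+O(1)$. Let $I\subseteq J^{(n)}$. The upper bound in (4) follows from Lemma 5.4.

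For the lower bound, we may suppose that $\mu_I({>}c)$ exceeds a large constant, since otherwise $\mu_I({\le}c)\ge r(I)-O(1)$. Only boundedly many positions lie outside the copies of $W$. So within these copies, and to the right of $c$, there is a zone that is pumpable for the endpoints of the tower and of $I$, and on which $I$ has positive weight. If
$$\mu_{J^{(n)}}({\le}c)\ge\mu_I({\le}c)+D',$$
this zone and $W_m=[1,c]$ give a tower of height $m+1$. That is impossible, so $\mu_I({\le}c)\ge\nu c-O(1)$.

The segments $J^{(n)}$ have unbounded sizes and their union is regular. Restricting $R$ to this union gives the required ruler. ∎

## 6. The Classification

**Definition 6.1.** A sequence $s$ is of *Pisot type* if there are an integer $q\ge1$ and a Pisot number with minimal polynomial $M$ such that each subsequence $(s_{qn+i})_n$, for $0\le i<q$, ultimately satisfies the recurrence with characteristic polynomial $(X-1)M(X)$.

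### 6.1 Inserting a Digit

Fix a ruler that satisfies (4). We first construct an analogue of multiplication by the base. A *$y$-word* is a word of the ruler with prefix $y$. A segment is *$(y,G)$-dense* if its endpoints are $y$-words and its consecutive $y$-words are at most $G$ steps apart.

**Lemma 6.2.** *There are a word $y$, positive integers $G,p,k_0$, and a regular increasing map $\varphi$ from the $y$-words to the ruler, which adds a fixed number of letters, such that:*

1. *there are arbitrarily long $(y,G)$-dense segments;*
2. *for $y$-words $z\le z'$, the difference $r(\varphi z,\varphi z')-r(z,z')$ is bounded, and it equals $p$ when $r(z,z')\ge k_0$.*

*Proof.* Refine $R$ so that its state records $\mu({\le}c)-\nu c$ for as long as this quantity has stayed within the error bound of (4). Apply Lemma 2.1 to the refined automaton, and color each word with its prefix of length $L$.

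Suppose that for each $G$ the $(y,G)$-dense segments, for all colors $y$, have length at most $b(G)$. Lemma 2.3, with $\ell_0=1$ and $\ell_{i+1}=b(\ell_i)+2\ell_i+1$, gives a contradiction. So the first claim holds for some $y$ and $G$.

Let $\varphi$ duplicate the marked factor $y'$ of $y$. This repeats a cycle in the run on every pair of $y$-words. Hence $\varphi$ is increasing and changes ranks by a bounded amount. If the rank is at least $k_0=\lceil\nu L\rceil$, then by (4) the record is kept throughout the first $L$ positions. The cycle then has weight exactly $p=\nu|y'|$. ∎

### 6.2 Counting the Errors

**Proposition 6.3.** *A sequence that satisfies (1) and has a ruler is of Pisot type.*

*Proof.* Use Proposition 5.6 and Lemma 6.2, and write "dense" for $(y,G)$-dense.

*Step 1: an identity.* Let $[a,b]$ be dense. For $0\le t\le b-a$, let $\pi(t)$ be the last $y$-word not after $a+t$, and put $\psi(t)=\varphi(\pi(t))-\varphi(a)$. By Lemma 6.2, the increments of $\psi$ are bounded independently of the segment. For large $k$ and $t+s_k+G\le b-a$, define
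$$\delta_k(t)=\psi(t+s_k)-\psi(t)-s_{k+p}.$$

These integers are uniformly bounded. To see this, put $z=\pi(t)$, and let $z',z''$ be the consecutive $y$-words with $z'\le z+s_k<z''$. Then $k_0\le r(z,z')\le k<r(z,z'')$, so
$$\varphi z'-\varphi z\le s_{k+p}<\varphi z''-\varphi z .$$
Both $z'$ and $z''$ are within $2G$ steps of $a+t+s_k$, which gives the bound.

Any function $\psi$ satisfies
$$\sum_{t<s_l}\bigl(\psi(t+s_k)-\psi(t)\bigr)=\sum_{t<s_k}\bigl(\psi(t+s_l)-\psi(t)\bigr).$$
So for large $k$ and $l$, in any dense segment of length at least $s_k+s_l+G$,
$$s_ls_{k+p}-s_ks_{l+p}=\sum_{t<s_k}\delta_l(t)-\sum_{t<s_l}\delta_k(t).\tag{5}$$

*Step 2: a geometric approximation.* Dividing (5) by $s_ks_l$ gives
$$\frac{s_{k+p}}{s_k}-\frac{s_{l+p}}{s_l}=O\Bigl(\frac1{s_k}+\frac1{s_l}\Bigr).$$
Hence $s_{k+p}/s_k$ tends to a limit $\lambda>1$, and $\eta_k=s_{k+p}-\lambda s_k$ is bounded. Put
$$\varepsilon_k=-\sum_{j\ge0}\lambda^{-j-1}\eta_{k+jp},\qquad g_k=s_k-\varepsilon_k .$$
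Then $\varepsilon_k$ is bounded, $g_{k+p}=\lambda g_k$, and $g_k>0$. For $l=k+p$, the left side of (5) equals
$$s_{k+p}\eta_k-s_k\eta_{k+p}=g_k\zeta_k+O(1),\qquad\text{where }\zeta_k=\lambda\eta_k-\eta_{k+p}.\tag{6}$$

*Step 3: the right side of (5) counts regular languages.* The dense segments form a regular set of pairs of unbounded rank. Repeating a cycle of positive weight in a product automaton gives dense segments $(a_n,b_n)=\alpha\beta^n\gamma$ of rank $K_0+nP$, with $P>0$. Comparing their partial weights with (4) shows that $P=\nu|\beta|$. After replacing $\beta$ by a power, $p$ divides $P$.

Fix a large $h$ and let $k=K_0+nP-h$. By (1), $b_n-a_n-s_k-s_{k+p}$ tends to infinity. For each fixed $i$, the index $k+i$ differs by a constant from $\nu|a_n|$, and also from $\nu|\varphi a_n|$. By (4), Lemma 2.2 applies with slope $\nu$. So the relation $0\le z'-z\le s_{k+i}$ is regular, uniformly in $n$, both on words of length $|a_n|$ and on words of length $|\varphi a_n|$.

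From these relations, the order and $\varphi$, we can define in first-order logic, for each integer $e$ and uniformly for large $n$, the sets
$$\{a_n+t:t<s_k\},\quad\{a_n+t:t<s_k,\ \delta_{k+p}(t)=e\},\quad\{a_n+t:t<s_{k+p},\ \delta_k(t)=e\}.$$
Their unions over $n$ are thus regular languages, with $O(\lambda^{nP/p})$ words of length $|a_n|$. Only finitely many $e$ occur. By (F2), the sequence $n\mapsto s_k$ ultimately satisfies a monic integer recurrence. Moreover, the right side of (5) for $l=k+p$, divided by $g_k$, is asymptotically periodic in $n$.

Let $h$ range over $P$ consecutive values, so that $k$ covers all large integers. By (6), $\zeta_k$ is asymptotically periodic. Since $\eta_k=\sum_{j\ge0}\lambda^{-j-1}\zeta_{k+jp}$, so is $\eta_k$, and hence so is $\varepsilon_k$.

*Step 4: the roots.* For a suitable multiple $q$ of $P$, each subsequence now has the form
$$s_{qn+i}=g_i\Lambda^n+c_i+o(1),\qquad\Lambda=\lambda^{q/p},$$
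and ultimately satisfies a monic integer recurrence. Consider the polynomial of its shortest ultimate recurrence. It is monic, integral, and nonzero at $0$. A linear recurrent sequence that tends to $0$ has only roots of modulus less than $1$. So this polynomial has the simple root $\Lambda$, possibly the simple root $1$, and otherwise only roots of modulus less than $1$.

Each irreducible factor has a nonzero integer constant term, hence a root of modulus at least $1$. The polynomial is therefore $M$ or $(X-1)M$, where $M$ is the minimal polynomial of $\Lambda$. In particular, $\Lambda$ is a Pisot number. ∎

### 6.3 Realizing the Sequences

A *tail* of a sequence is obtained by deleting finitely many initial terms.

**Proposition 6.4.** *Let $s$ be a strictly increasing sequence of positive integers that has ultimately periodic differences or is of Pisot type. Some tail of $s$ is an exact sampling of a transducer that is functional and has regular intervals.*

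*Proof.* In the first case, let $T$ move the $1$ of a word in $0^*10^*$ one place to the right, or stay idle. The set of terms of $s$ is ultimately periodic. So an automaton $B$ for $T^*$ can charge weight $1$ whenever the displacement read so far passes from a term of $s$ to the next integer. Let $E$ be a rejecting sink.

In the second case, let $q$ and $M$ be as in Definition 6.1, and let $\Lambda$ be the Pisot root of $M$. Choose positive integers $V_j$ with $V_0=1$ and with $V_j$ equal to the trace of $\Lambda^j$ for large $j$. Choose an integer $b\ge\sup V_{j+1}/V_j$. The values $\sum a_jV_j$ of the words of length $n$ over $\{0,\dots,b\}$ then fill an interval $[0,N_n]$, with $N_n=O(\Lambda^n)$.

By (F3), linear equations between values are regular. So are inequalities, by means of a slack variable. Call a word *canonical* if it is lexicographically least for its length and value. Let $T$ contain the identity and take each canonical word to the canonical word of the next value. It is functional and has regular intervals.

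The shifts of $V$ and the constant sequence span the rational solutions of the recurrence. So for a large $n_1$ there are integers $D\ge1$, $c_{il}$ and $c_i$ such that, for all $n\ge0$ and $0\le i<q$,
$$D\,s_{q(n+n_1)+i}=c_i+\sum_{l<\deg M}c_{il}V_{n+n_1+l},\qquad s_{q(n+n_1)}\ge N_n .$$
For each $i$, consider the pairs that carry a mark on some letter, say the $(n+1)$th, and that belong to $T^{s_{q(n+n_1)+i}}$. They form a regular language. Indeed, after padding with a fixed number of zeros and adding a slack variable, the bound on the distance becomes an equation of the kind in (F3). Let $E_i$ be a deterministic automaton for this language.

Let $B$ accept $T^*$ and give weight $q$ to every letter. Let it also run all the $E_i$ on unmarked letters, remembering their previous states and the last letter. For $k=qn+i$, the automaton $A_k$ leaves $B$ at letter $n+1$, with excess $q-i$. Let $\mathit{out}$ send it to the state that $E_i$ would have reached had this letter been marked. Let $E$ be the disjoint union of the $E_i$, reading unmarked letters.

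Then $A_k$ agrees with $T^{s_{k+qn_1}}$ on words longer than $n$. On the other words both agree with $T^*$, because $s_{q(n+n_1)}\ge N_n$. ∎

The classification follows.

**Theorem 6.5.** *For a strictly increasing sequence $s$ of positive integers, the following are equivalent.*

1. *Some tail of $s$ is an exact sampling of a functional finite-word transducer.*
2. *Some tail of $s$ is an exact sampling of a finite-word transducer with regular intervals.*
3. *The sequence $s$ has ultimately periodic differences or is of Pisot type.*

*Proof.* Proposition 4.1, Lemma 5.3 and Proposition 6.3 show that each of the first two statements implies the third. Proposition 6.4 gives the converses. ∎

**Example 6.6.** A tail of the Fibonacci sequence is an exact sampling of a functional transducer. No positive integer power of the golden ratio is rational. By Corollary 4.5, this transducer has no exact sampling that is ultimately $ak$ or $a^k$ with $a$ an integer.

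**Example 6.7.** An exact sampling does not make addition regular. Let $g(x)$ be the number of maximal blocks of $1$'s in the binary expansion of $x$. Let $T$ enumerate in lexicographic order the pairs $(x,j)$ with $0\le j<2+g(x+1)-g(x)$, so that $(x,j)$ has position $2x+g(x)+j$. Given a mark on digit $k$, an automaton computes $g(x+2^k)-g(x)\in\{-1,0,1\}$. The pattern built in Proposition 6.4 thus makes a tail of $(2^k)$ an exact sampling.

The positions of $((10)^m,0)$ and $((01)^m,0)$ add up to that of a pair $(4^m+e,j)$ with $e=m-O(\log m)$. If addition of positions were regular, pumping within the run of zeros of $4^m+e$ would increase $m$ without changing $e$.

## 7. Comparison with Other Works

Detecting growth between successive automata goes back to [BJNT00, Tou01]. Sampling was introduced in [BLW03] and developed in [LW08], where the choice of exponents rests on experiments. We know of no earlier result that restricts the exponents. Attaching a counter to an extrapolated automaton is an idea of [BLW03, LW08], used there to check preciseness. Lemma 3.3 is an unambiguous version of it.

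Pisot numbers are familiar in numeration. They make addition regular in positional systems [Fro92, BH97] and in Dumont–Thomas systems [CCDO24], and Proposition 6.4 is an application of that work. The closest converse we know is the theorem of Berend and Frougny [BF94]: normalization in a real base is finite-state over every alphabet only if the base is Pisot. There a base and a positional notation are given. Here neither is assumed, and Example 6.7 shows that addition is not available. Corollary 4.5 is an analogue of Cobham's theorem [Cob69], although its proof does not use that theorem.

Colcombet, Lhote and Ohlmann [CLO26] show that automaton-definable linear orders can be generated by branching machines that visit each position a bounded number of times. Lemma 5.5 expresses a similar limitation for weights, and is proved directly. In Proposition 6.3, comparing a line with its translates is in the spirit of the overlap method for self-similar tilings [Sol97]. The study of $s_{k+p}^2-s_ks_{k+2p}$ goes back to Pisot [Pis38].

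## 8. Conclusion and Future Work

On finite words, linear and exponential growth are the only possibilities for an exact sampling of the powers of a transducer. For functional transducers and transducers with regular intervals, the exact samplings form an explicit countable family, which a tool could enumerate.

Three limits of these results should be kept in view. First, for arbitrary transducers we have proved Theorem 4.4 but not the Pisot property. By Proposition 6.3, it would suffice to show that every exponential exact sampling has a ruler. Second, on infinite words we have only the alternative of Proposition 4.1, with no upper bound on the growth. Third, an extrapolation can return $T^*$ even though its intermediate automata are not powers of $T$. Our theorems do not describe such cases, and it would be useful to know when they arise.
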